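\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Np}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Estimating the discrimination error of energy-bounded Gaussian states
is DQC1-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the computational complexity of the minimal error probability
for discriminating two multimode bosonic Gaussian states. For polynomially
bounded numbers of photons and copies, its estimation to inverse-polynomial
additive accuracy is complete for the one-clean-qubit class DQC1, under
classical polynomial-time Turing reductions. Thus a quantum computer solves
this problem efficiently, while a classical computer does so if and only if
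it can estimate normalized traces of quantum circuits. The problem is already
hard when one state is a product of thermal states and the other is its image
under an interferometer.
\end{abstract}

\maketitle

\section{Introduction}

The optimal test between two quantum states has a minimal error probability
$P^{(N)}$, where $N$ is the number of available copies. Helstrom expressed it
as a trace norm \cite{Helstrom}, but his formula involves the whole Hilbert
space. This is a serious obstacle for Gaussian states of $n$ bosonic modes.
They are specified by about $2n^{2}$ numbers, and one would like to obtain
$P^{(N)}$ from these numbers at a cost polynomial in $n$.

The usual remedy is to compute bounds. The quantum Chernoff bound \cite{QCB}
was evaluated for Gaussian states in Ref.~\cite{Calsamiglia}. Pirandola and
Lloyd \cite{PL} relaxed it to bounds which involve only the symplectic
spectra. They attributed the computational difficulty to the diagonalizing
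symplectic transformations, and suggested that simple bounds may be the only
practical option for many modes. Later work gave a formula for the fidelity
\cite{BBP} and estimates of the trace distance in terms of moments
\cite{Bittel}. For a prescribed accuracy, Fock-space truncation has a cost
exponential in $n$ \cite{Mele,Krylov}. A recent Krylov method is efficient
when one state is pure, but gives only lower bounds on the distance between
two mixed states \cite{Krylov}. For the related case of finite-dimensional
product states, Ref.~\cite{He} gives a constant-factor approximation and shows
that exact evaluation is \#P-hard, as it already is for classical
distributions.

Here we classify the Gaussian problem. We assume polynomially many photons and
copies, and ask for inverse-polynomial additive accuracy. Estimating $P^{(N)}$
is then equivalent, under classical polynomial-time reductions, to estimating
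the normalized trace of a quantum circuit. The latter task defines the
one-clean-qubit model DQC1 \cite{KL,SJ}, which is believed to lie strictly
between classical and universal quantum computation. Our hard instances
contain no squeezing, displacement or entanglement, and the two states share
their symplectic spectrum. By contrast, the problem is classically easy when
the two states share their diagonalizing transformation. For the true error
probability, this confirms the intuition of Ref.~\cite{PL}.

The hardness comes from very cold modes. They make the Helstrom matrix behave
as a linear-optical Hamiltonian with a photon blockade, a nonlinearity
familiar from Zeno gates \cite{Franson}. We combine this observation with a
perturbative gadget and a clock, in the manner of Hamiltonian complexity
\cite{KKR} and of the hardness proofs for spectral densities and spectral sums
\cite{Brandao,CM,EHL}. The converse requires an algorithm with only
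logarithmically many clean qubits. We cannot simply prepare the two states,
since many clean qubits could be distilled from them \cite{SV}. Instead, we
join their eigenbases by a path of Gaussian operators along which the relevant
vectors remain compressible.

The paper is arranged in four more sections. Section~\ref{basicSEC} recalls
Gaussian states and defines the computational problem. Section~\ref{hardSEC}
proves its hardness. Section~\ref{algSEC} gives the one-clean-qubit algorithm,
states the classification and compares easy and hard pairs. We conclude in
Sec.~\ref{concSEC}.

\section{Gaussian states and one clean qubit in brief\label{basicSEC}}

Consider $n$ modes with annihilation operators $\hat{a}_{k}$ and quadratures
obeying $[\hat{x}_{k},\hat{x}_{l}]=2i\Omega_{kl}$. A Gaussian state with
displacement $\mathbf{\bar{x}}$ and correlation matrix (CM) $\mathbf{V}$ has a
normal mode decomposition
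\begin{equation}
\rho=\hat{U}_{\mathbf{\bar{x}},\mathbf{S}}
\Big[\bigotimes_{k=1}^{n}\sigma(\nu_{k})\Big]
\hat{U}_{\mathbf{\bar{x}},\mathbf{S}}^{\dagger}~.
\end{equation}
Here $\hat{U}_{\mathbf{\bar{x}},\mathbf{S}}$ is a Gaussian unitary,
$\mathbf{S}$ is symplectic, and $\{\nu_{k}\}$ is the symplectic spectrum. The
thermal state $\sigma(\nu)$ has $\mu$ photons with probability
$(1-\eta)\eta^{\mu}$, where $\eta=(\nu-1)/(\nu+1)$. Since $\nu_{k}\geq1$, we
have $\mathbf{V}\geq\mathbf{SS}^{T}$. In particular
\begin{equation}
\Vert\mathbf{S}\Vert^{2}=\Vert\mathbf{S}^{-1}\Vert^{2}\leq
\Vert\mathbf{V}\Vert~,\qquad\nu_{k}\leq\Vert\mathbf{V}\Vert~.\label{Sbound}
\end{equation}
An \emph{interferometer} is a Gaussian unitary which conserves the photon
number.

For two equiprobable states \cite{Helstrom},
\begin{equation}
P^{(N)}=\tfrac{1}{2}-\tfrac{1}{2}
\Tr(\rho_{A}^{\otimes N}-\rho_{B}^{\otimes N})_{+}~,\label{Hel}
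\end{equation}
where $X_{+}$ is the positive part of $X$. We write $\one\{\cdot\}$ for
spectral projectors and $\Np(X)$ for the number of positive eigenvalues of
$X$. This number is invariant under invertible congruences. It is also the sum
of the numbers for an invertible diagonal block and for its Schur complement.
For a Hermitian matrix $X$ and a compactly supported $f\in C^{2}$,
\begin{align}
\Tr f(X)&=\int f''(E)\,\Tr(X-E)_{+}\,dE\notag\\
&=\int f'(E)\,\Np(X-E)\,dE~.\label{ftrace}
\end{align}

\subsection{The computational problem}

An instance of \emph{Gaussian discrimination} consists of the rational moments
of two $n$-mode Gaussian states and of three integers written in unary. These
are $N$, a bound on the two mean photon numbers, and $1/\varepsilon$. The task
is to output $P^{(N)}$ within $\pm\varepsilon$.

An instance of \emph{trace estimation} consists of a circuit $U$ of two-qubit
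gates on $q$ qubits, and of $1/\varepsilon$ in unary. The task is to output
$2^{-q}\mathrm{Re}\,\Tr U$ within $\pm\varepsilon$. This is the standard
complete problem for one clean qubit \cite{KL,SJ}. A problem is
\emph{DQC1-hard} if trace estimation reduces to it, and \emph{DQC1-complete}
if the converse reduction exists too. A reduction is a classical
polynomial-time algorithm which may query polynomially many instances.

We denote by $m$ the size of the instance being reduced, and assume it large.
To \emph{estimate} a number means to approximate it in polynomial time within
any prescribed error $1/\poly(m)$. Our small and large parameters are chosen
one after another, and each is $1/\poly(m)$ or $\poly(m)$. The symbol
$O(\cdot)$ hides a factor polynomial in $m$ and in the parameters chosen
earlier. Linear algebra is performed with polynomially many bits. We omit the
resulting exponentially small errors, whose effect on the states is
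exponentially small too \cite{Bittel}.

\section{Hardness for thermal light\label{hardSEC}}

Fix $N\geq1$. This section uses only the \emph{thermal pairs}
\begin{equation}
\rho_{A}=\bigotimes_{k}\sigma(\nu_{k})~,\qquad
\rho_{B}=\hat{U}\rho_{A}\hat{U}^{\dagger}~,\label{pair}
\end{equation}
where $\hat{U}$ is an interferometer and $1<\nu_{k}\leq3$. Each mode thus has
at most one photon on average.

For a Hermitian matrix $L$, let
$\hat{L}:=\sum_{i=1}^{N}\sum_{kl}L_{kl}\hat{a}_{k,i}^{\dagger}\hat{a}_{l,i}$,
where $i$ labels the copies. Given a product $\rho$ of thermal states and a
real number $c$, put
\begin{equation}
R:=\rho^{\otimes N},\qquad
\Phi:=\Tr\big[R^{1/2}(\hat{L}+c)R^{1/2}\big]_{+}~.\label{Phi}
\end{equation}

\begin{lemma}
\label{PhiLEM}Let $n$, $\Vert L\Vert$ and $|c|$ be polynomially bounded, and
let $1/\poly(m)\leq\eta_{k}\leq1/4$. Then $\Phi$ can be estimated from an
estimate of $P^{(N)}$ for one thermal pair.
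\end{lemma}

\noindent\textbf{Proof.}~Let $X$ be the operator in brackets in
Eq.~(\ref{Phi}). Its trace is explicit and $2\Phi=\Vert X\Vert_{1}+\Tr X$, so
it suffices to estimate $\Vert X\Vert_{1}$. We make three modifications.

First, add a mode with small mean photon number $\theta_{1}$, and give it the
diagonal entry $e=-\Tr X/(N\theta_{1})$ in $L$. The new operator is traceless.
If the copies of this mode contain $j$ photons, the corresponding block is
$X+jeR$ times a probability. For $j\geq1$ we use
$\big|\Vert X+jeR\Vert_{1}-j|e|\big|\leq\Vert X\Vert_{1}$. The new trace norm
is therefore $\Vert X\Vert_{1}+|\Tr X|+O(\theta_{1})$. Hence we may assume
$c=-\Tr(R\hat{L})$.

Second, attach to every mode $k$ a large number $M$ of new modes, with the
same $\eta_{k}$ and with diagonal entries $-L_{kk}/M$. They add to $\hat{L}$
an independent classical variable of mean $c$ and variance $O(1/M)$. This
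variable can replace $c$, with an error $O(M^{-1/2})$. A Fourier transform on
each group of $M+1$ modes now preserves the state and makes the diagonal of
$L$ vanish. Hence we may assume $c=0$ and $L_{kk}=0$.

Third, increase the $\eta_{k}$ by $O(\theta_{2})$ so that any two differ by at
least $\theta_{2}$. This moves $R^{1/2}$ by $O(\sqrt{\theta_{2}})$ in
Hilbert--Schmidt norm. By the Cauchy--Schwarz inequality, it moves $X$ by
$O(\sqrt{\theta_{2}})$ in trace norm.

For operators of the same copy we have
\begin{equation}
[\hat{a}_{k}^{\dagger}\hat{a}_{l},R]=
\frac{\eta_{l}-\eta_{k}}{\sqrt{\eta_{k}\eta_{l}}}\,
R^{1/2}\hat{a}_{k}^{\dagger}\hat{a}_{l}R^{1/2}~.
\end{equation}
Thus $X=i[\hat{G},R]$, where $G$ is the Hermitian matrix with zero diagonal
and $G_{kl}=-iL_{kl}\sqrt{\eta_{k}\eta_{l}}/(\eta_{l}-\eta_{k})$. Taylor's
formula in each sector of fixed photon number gives
\begin{equation}
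\Vert e^{i\theta_{3}\hat{G}}Re^{-i\theta_{3}\hat{G}}-R\Vert_{1}
=\theta_{3}\Vert X\Vert_{1}+O(\theta_{3}^{2})~.
\end{equation}
Since $e^{i\theta_{3}\hat{G}}=\hat{U}^{\otimes N}$ for an interferometer
$\hat{U}$, the left side is $2-4P^{(N)}$ for a thermal pair.~$\blacksquare$

\subsection{Cold modes and photon blockade}

We now extract an interacting Hamiltonian from $\Phi$. Take $16m$ \emph{data
modes} with $\eta=z:=1/(4N)$, and let $R_{D}$ be the state of their $N$
copies. If $g$ is a Hermitian matrix on these modes with eigenvalues in
$\{0,1,2\}$, then $\hat{g}$ has nonnegative integer spectrum. Put
$\Pi(g):=\one\{\hat{g}=1\}$. We couple the data to a $d$-level controller
through
\begin{equation}
H=M_{0}\otimes I+\sum_{y=1}^{\ell}M_{y}\otimes\Pi(g_{y})~,\label{H}
\end{equation}
where the $M_{y}$ are Hermitian. We write
$\langle X\rangle:=d^{-1}\Tr[(I\otimes R_{D})X]$.

\begin{lemma}
\label{blockLEM}Let $d$, $\ell$ and the norms $\Vert M_{y}\Vert$ be
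polynomially bounded. Let $f$ be efficiently computable and supported in
$(-3,3)$, with three polynomially bounded derivatives. Then
$\langle f(H)\rangle$ can be estimated from polynomially many estimates of
$\Phi$, all covered by Lemma~\ref{PhiLEM}.
\end{lemma}

\noindent\textbf{Proof.}~After diagonalizing the $M_{y}$ and enlarging $\ell$,
we may assume $M_{y}=s_{y}u_{y}u_{y}^{\dagger}$ for $y\geq1$, with vectors
$u_{y}$ and signs $s_{y}$. Choose a small $\xi$, then a large $\Gamma$, then a
small $\kappa$. Put
\begin{equation}
\Delta:=\xi^{-4},\qquad\lambda_{y}:=-s_{y}y~,\qquad z':=z/\ell~.
\end{equation}
Add the following modes to the data. All entries of $L$ which are not listed,
or fixed by Hermiticity, are zero.

(i) There are $d$ cold control modes with $\eta=\kappa z'$. On them $L$ equals
$M_{0}$.

(ii) There are $\ell$ hot control modes with $\eta=z'$. The $y$th has diagonal
entry $\Delta\lambda_{y}$, and is coupled to the modes (i) by the vector
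$\sqrt{\Delta\xi y}\,u_{y}$.

(iii) For each $x=1,\ldots,\ell$ there is a cold replica of the data modes
with $\eta=\kappa z$. It is coupled to the data by the matrix
$\Delta\xi g_{x}^{1/2}$, and its diagonal entries are
\begin{equation}
e_{x}:=-\Delta\lambda_{x}+\frac{\Delta\xi^{2}}{(1-\xi)\lambda_{x}}~.
\end{equation}

The operator $\hat{L}$ conserves the number $j$ of control photons, and the
number $r$ of photons in the data and their replicas. Let $\hat{n}_{c}$ count
the photons in all cold modes. For $|E|\leq3$, let $\Phi_{E}$ be the quantity
(\ref{Phi}) for the operator
\begin{equation}
\mathcal{L}_{E}:=\hat{L}+\Gamma(j-1)-E\,[\kappa+(1-\kappa)\hat{n}_{c}]~.
\end{equation}

\emph{The blockade.} We have $R=Cz^{r}z'^{\,j}\kappa^{\hat{n}_{c}}$, with a
normalization constant $C$. Let $P:=\one\{\hat{n}_{c}\leq1\}$. Since
$\mathcal{L}_{E}$ changes $\hat{n}_{c}$ by at most one, compressing
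$R^{1/2}\mathcal{L}_{E}R^{1/2}$ by $P$ changes it in trace norm by at most
\begin{equation}
2\Vert(I-P)R^{1/2}\Vert_{2}\,
\Vert\mathcal{L}_{E}R^{1/2}\one\{\hat{n}_{c}\geq1\}\Vert_{2}
=O(\kappa^{3/2})~.
\end{equation}
On the range of $P$, put $D:=\kappa^{\hat{n}_{c}-1}$. There we have exactly
$\kappa+(1-\kappa)\hat{n}_{c}=D^{-1}$. Hence, in the sector $(r,j)$, the
compressed operator is $C\kappa z^{r}z'^{\,j}(X_{rj}-E)$, where
\begin{equation}
X_{rj}:=D^{1/2}P\mathcal{L}_{0}PD^{1/2}~.
\end{equation}

The mean of $2^{r}$ is at most $e^{8m+1}$, so the sectors $r>16m$ give an
exponentially small contribution. Take $\Gamma=\Vert L\Vert(16m+2)+4$. For
$r\leq16m$ and $j\neq1$, the operator $P\mathcal{L}_{E}P$ is then definite for
all $|E|\leq3$. Thus $X_{rj}$ has no spectrum in $[-3,3]$, and
$f(X_{rj})=0$. Equation~(\ref{ftrace}) gives
\begin{equation}
\frac{1}{\kappa}\int\!f''(E)\Phi_{E}\,dE
=Cz'\!\!\sum_{r\leq16m}\!\!z^{r}\,\Tr f(X_{r1})+O(\sqrt{\kappa})~.
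\label{sumr}
\end{equation}

\emph{The effective Hamiltonian.} By congruence, $\Np(X_{r1}-E)$ equals
$\Np(P\mathcal{L}_{E}P)$ in the same sector. This sector has three kinds of
blocks. In $\mathcal{A}$ the control photon is cold, so the replicas are
empty. In $\mathcal{B}_{y}$ it is in the hot mode $y$ and the replicas are
empty. In $\mathcal{C}_{yx}$ it is in the hot mode $y$ and the replica $x$ has
one photon.

The block $\mathcal{C}_{yx}$ is the nonzero scalar
$\Delta\lambda_{y}+e_{x}-E$. It is coupled only to $\mathcal{B}_{y}$, by an
operator $W_{x}$ with $W_{x}^{\dagger}W_{x}=\Delta^{2}\xi^{2}\hat{g}_{x}$.
Eliminating these blocks leaves on $\mathcal{B}_{y}$ the operator
\begin{gather}
\Delta\lambda_{y}-E\kappa-\sum_{x}
\frac{\Delta^{2}\xi^{2}\hat{g}_{x}}{\Delta\lambda_{y}+e_{x}-E}\notag\\
=\Delta\lambda_{y}\big[1-(1-\xi)\hat{g}_{y}+O(\xi^{2})\big]~,\label{By}
\end{gather}
because $|\lambda_{y}-\lambda_{x}|\geq1$ for $x\neq y$. Now
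$1-(1-\xi)\hat{g}_{y}$ equals $\xi$ on the range of $\Pi(g_{y})$, and has
modulus at least $1/2$ elsewhere. The inverse of (\ref{By}) is therefore
$(\Delta\lambda_{y}\xi)^{-1}[\Pi(g_{y})+O(\xi)]$. Eliminating the blocks
$\mathcal{B}_{y}$ leaves on $\mathcal{A}$
\begin{equation}
M_{0}-E-\sum_{y}\frac{y}{\lambda_{y}}u_{y}u_{y}^{\dagger}\otimes
[\Pi(g_{y})+O(\xi)]~,
\end{equation}
which is $H-E+O(\xi)$. The copy label of the control photon is a spectator of
dimension $N$.

The eliminated blocks are invertible for all $|E|\leq3$, so their numbers of
positive eigenvalues do not depend on $E$. Since $\int f'=0$, they drop out of
Eq.~(\ref{ftrace}). Weyl's inequality then gives
\begin{equation}
\Tr f(X_{r1})=\mathrm{Tr}_{\mathcal{A}}f(H)+O(\xi)\dim\mathcal{A}~.
\end{equation}
The right side of Eq.~(\ref{sumr}) becomes
\begin{equation}
C'z'Nd\,\langle f(H)\rangle+O(\xi)+O(\sqrt{\kappa})~,
\end{equation}
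where $C'\geq1/2$ is the vacuum probability of the added modes. The left side
is estimated by a Riemann sum, since $\Phi_{E}$ has a polynomial Lipschitz
constant.~$\blacksquare$

It remains to encode a circuit in $H$. Thermal light has no fixed photon
pattern, so the controller must search for its qubits.

\begin{theorem}
\label{hardTHEO}For every fixed $N\geq1$, Gaussian discrimination is
DQC1-hard, even when restricted to the thermal pairs of Eq.~(\ref{pair}).
\end{theorem}

\noindent\textbf{Proof.}~Let $U$ be a circuit on $q\leq m$ qubits. Group the
data modes into $8m$ \emph{slots} of two modes. Call a slot \emph{good} if its
$N$ copies contain exactly one photon. The slots are good independently, each
with probability $2Nz(1-z)^{2N}\geq1/4$. Thus at least $q$ are good, except
with exponentially small probability. The two modes of a good slot carry a
maximally mixed qubit.

The projector onto ``the slot is good'' is $\Pi(g)$, with $g$ the identity on
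that slot. The projector onto ``the slot is good and its qubit is in
$|v\rangle$'' is $\Pi(g)$, with
$g=|v\rangle\langle v|+2|v^{\perp}\rangle\langle v^{\perp}|$. A \emph{step} is
a unitary on the controller, possibly conditioned on one such projector. Steps
preserve the photon number of every slot.

Let the controller contain a counter modulo $8m+1$, two bus qubits and a flag
qubit. In a \emph{sweep} we visit the slots in order and make two steps at
each. We increment the counter if the slot is good. Then, if the counter
equals $k$ and the slot is good with qubit $|1\rangle$, we apply a Pauli $X$
to a bus qubit. After the last slot we undo the increments.

If the counter starts at zero, a sweep is a CNOT from the $k$th good slot to
the bus. With $|-\rangle$ and $Z$ in place of $|1\rangle$ and $X$, it is the
opposite CNOT. Three sweeps make a swap. We perform each gate of $U$ by
swapping its qubits into the bus, applying it there, and swapping back.
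Finally, we flip the flag if the counter is nonzero, which removes these
counter values from the trace. The resulting steps $U_{1},\ldots,U_{T}$
satisfy, up to an exponentially small error,
\begin{equation}
\langle U_{T}\cdots U_{1}\rangle=\frac{2^{-q}\,\Tr U}{8m+1}~.
\end{equation}

Now add a cyclic clock to the controller, and set
\begin{equation}
\mathcal{U}:=\sum_{t\in\mathbb{Z}_{T}}|t+1\rangle\langle t|\otimes U_{t}~,
\qquad H:=\mathcal{U}+\mathcal{U}^{\dagger}~.
\end{equation}
This $H$ has the form (\ref{H}) and its spectrum lies in $[-2,2]$. Let
$f(2\cos\theta)=\cos T\theta$ on this interval. Extend $f$ by smoothly cutting
off this Chebyshev polynomial within a distance $T^{-2}$, so that
Lemma~\ref{blockLEM} applies. We have
$2f(H)=\mathcal{U}^{T}+\mathcal{U}^{-T}$. Since $R_{D}$ commutes with the
steps, cyclicity of the trace gives
$\langle f(H)\rangle=\mathrm{Re}\langle U_{T}\cdots U_{1}\rangle$.
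Lemmas~\ref{PhiLEM} and~\ref{blockLEM} complete the reduction.~$\blacksquare$

\section{Computing the error probability with one clean qubit\label{algSEC}}

We turn to arbitrary Gaussian states, with squeezing and displacement allowed.
Since $N$ copies form a Gaussian state of $nN$ modes, we take $N=1$. Raising
every $\nu_{k}$ to at least $1+\varepsilon/n$ changes each state by at most
$\varepsilon$ in trace norm. We assume that this has been done.

\subsection{Thermal windows}

Consider a thermal distribution of photon numbers
\begin{equation}
p(\mu)=\prod_{k=1}^{n}p_{k}(\mu_{k})~,\quad
p_{k}(j)=(1-e^{-\beta_{k}})e^{-\beta_{k}j}~,
\end{equation}
which we identify with its diagonal density operator. We call it
\emph{regular} if $1/\poly(m)\leq\beta_{k}\leq\beta_{\ast}$, where
$e^{\beta_{\ast}}=\poly(m)$. Fix a threshold $\tau$ with
$\log(1/\tau)\leq\poly(m)$. The \emph{window} $\Pi_{p}$ is the projector onto
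the $\mu$ for which $\log p(\mu)$, summed with logarithmic precision, exceeds
$\log(3\tau/2)$. It satisfies
\begin{equation}
\one\{p\geq2\tau\}\leq\Pi_{p}\leq\one\{p\geq\tau\}~.
\end{equation}
Its rank is at most $1/\tau$, and its states have at most $M=\poly(m)$
photons.

A \emph{windowed circuit} is a product of polynomially many factors of two
kinds, where adjacent factors share their window. The first kind is
$\Pi_{p'}\hat{G}\Pi_{p}$. Here $\hat{G}$ is a Gaussian unitary on two modes
with polynomially bounded parameters, and the regular distributions $p,p'$
agree on the other modes. The second kind is $\Pi_{p}\varphi(\log p)$, where
$\varphi$ is efficiently computable, $1$-Lipschitz and bounded by one.

\begin{lemma}
\label{windowLEM}Let $Y$ be a Hermitian linear combination, with polynomially
bounded coefficients, of two windowed circuits which begin and end at the same
$\Pi_{p}$. Let $f:\mathbb{R}\rightarrow[0,1]$ be efficiently computable, with
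$f(0)=0$ and a polynomial Lipschitz constant. Then estimating
$\tau\,\Tr f(Y)$ reduces to trace estimation.
\end{lemma}

\noindent\textbf{Proof.}~We split each outcome into equally likely ones, as in
the embedding map of quantum thermodynamics \cite{laws} and in asymmetric
numeral systems \cite{Duda}. We must then prevent the extra labels from
recording the photon numbers.

Let $b\geq2n(M+1)$ be a power of two. For each $p_{k}$ fix positive integers
$w_{k}(0),\ldots,w_{k}(M)$ with sum $b$, such that
$w_{k}(j)\geq(1-\frac{1}{2n})\,b\,p_{k}(j)$. Identify the $b$ values of a
digit with the pairs $(\mu_{k},r_{k})$, where $0\leq r_{k}<w_{k}(\mu_{k})$.
Use one digit per mode, and a spare register $0\leq r_{0}<b_{0}$, where
$b_{0}\geq2^{m}/\tau$ is a power of two. The total dimension is
$\mathcal{D}=b_{0}b^{n}$. With $w_{k}=w_{k}(\mu_{k})$, define
\begin{equation}
J:=r_{0}+b_{0}(r_{1}+w_{1}r_{2}+w_{1}w_{2}r_{3}+\cdots)~.
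\end{equation}
The basis states correspond bijectively to the pairs $(\mu,J)$ with
$0\leq J<b_{0}\prod_{k}w_{k}$. If $\mu$ is in the window, every
$J<\mathcal{D}\tau/2$ occurs.

We implement all factors so that they conserve $J$. Two adjacent modes can
exchange their places in the expansion of $J$ through
\begin{equation}
r_{k}+w_{k}r_{k+1}=r_{k+1}'+w_{k+1}r_{k}'~,
\end{equation}
which is a permutation of the $b^{2}$ values of two digits. To apply $\hat{G}$
to the modes $k$ and $l$, move them to the two most significant places. These
digits now encode triples $(\mu_{k},\mu_{l},r)$ with $r<w_{k}w_{l}$. Apply
$\hat{G}\otimes I_{r}$, compressed to the triples allowed by $p$ at the input
and by $p'$ at the output. This is a $b^{2}\times b^{2}$ contraction, whose
entries are efficiently computable \cite{MQ}. Then move the modes back.
Between the two windows, this acts as $\Pi_{p'}\hat{G}\Pi_{p}$ in each sector
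$J<\mathcal{D}\tau/2$. The windows and the factors $\varphi(\log p)$ are
diagonal, with entries computable in logarithmic space from the digits.

Taking the Hermitian part, we obtain an operator $\tilde{Y}$ which conserves
$J$ and equals $Y$ in each sector $J<\mathcal{D}\tau/2$. Floating-point
evaluation gives $J$ in logarithmic space with a small relative error
$\theta$. Let $Q$ project onto the basis states for which the result is below
$\mathcal{D}\tau/4$. Since $f\geq0$,
\begin{equation}
\mathcal{D}^{-1}\Tr[Qf(\tilde{Y})]=\frac{\tau}{4}\,[1+O(\theta)]\,\Tr f(Y)~.
\end{equation}
Here $\tau\,\Tr f(Y)\leq1$, and the left side is estimated by
Lemma~\ref{stdLEM} of the Appendix.~$\blacksquare$

\subsection{A path between the normal modes}

A generic decomposition of the unitary which relates the two eigenbases need
not respect any such windows. We use instead the operators
\begin{equation}
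\omega_{s}:=\big(\rho_{A}^{1/2}\rho_{B}^{s}\rho_{A}^{1/2}\big)^{1/(1+s)},
\qquad0\leq s\leq1~.\label{omega}
\end{equation}

\begin{lemma}
\label{pathLEM}We have
$\omega_{s}=F_{s}\hat{V}_{s}p_{s}\hat{V}_{s}^{\dagger}$, where $F_{s}\leq1$,
the distribution $p_{s}$ is regular, and
$\hat{V}_{s}=\hat{U}_{\mathbf{\bar{x}}_{s},\mathbf{S}_{s}}$ has polynomially
bounded parameters. Let $\boldsymbol{\beta}_{s}$ be the diagonal matrix
listing each $\beta_{k}$ of $p_{s}$ twice, and put
$\mathbf{h}_{s}:=\mathbf{S}_{s}^{-T}\boldsymbol{\beta}_{s}\mathbf{S}_{s}^{-1}$.
Then $\mathbf{h}_{s}$ and $\mathbf{\bar{x}}_{s}$ have polynomial Lipschitz
constants in $s$. Moreover, $\rho_{A}^{1/2}\rho_{B}^{1/2}=\omega_{1}\hat{W}$
for a Gaussian unitary $\hat{W}$. Up to global phases, all these data are
efficiently computable.
\end{lemma}

\noindent\textbf{Proof.}~Powers and symmetric products of Gaussian states are
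proportional to Gaussian states, with explicit moments and traces
\cite{PL,BBP,SLW}. H\"{o}lder's inequality gives
$\Vert\rho_{A}^{1/2}\rho_{B}^{s/2}\Vert_{2/(1+s)}\leq1$, which is
$F_{s}\leq1$.

We have $\omega_{s}^{1+s}\leq\rho_{A}$. Comparing the tails of the quadrature
distributions, we see that the CM of the normalized $\omega_{s}^{1+s}$ is at
most $\mathbf{V}_{A}$. By Eq.~(\ref{Sbound}), $\mathbf{S}_{s}$ is polynomially
bounded and $\beta_{k}\geq1/\poly(m)$.

Conjugation by a faithful Gaussian state acts on the quadratures as a complex
affine map. Its fixed point is $\mathbf{\bar{x}}$, and its linear part is
\begin{equation}
\mathbf{M}=e^{i\mathbf{\Omega h}}
=\mathbf{S}e^{i\mathbf{\Omega}\boldsymbol{\beta}}\mathbf{S}^{-1}~,\label{Mat}
\end{equation}
with eigenvalues $e^{\pm\beta_{k}}$. Products of operators correspond to
compositions of these maps. For $\omega_{s}^{1+s}$ the linear part is
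\begin{equation}
\mathbf{M}_{s}=\mathbf{M}_{A}^{1/2}\mathbf{M}_{B}^{s}\mathbf{M}_{A}^{1/2}
=e^{i(1+s)\mathbf{\Omega h}_{s}}~.
\end{equation}
Since $\nu_{k}\geq1+\varepsilon/n$ for both input states, this affine map and
its derivative in $s$ are polynomially bounded. In particular
$e^{\beta_{k}}\leq\Vert\mathbf{M}_{s}\Vert$, so $p_{s}$ is regular.

By Eq.~(\ref{Mat}), $\mathbf{M}_{s}$ has a polynomially conditioned
eigenbasis. Its eigenvalues are positive and at least $1/\poly(m)$ away from
$0$ and $1$. Thus $(I-\mathbf{M}_{s})^{-1}$ is polynomially bounded, which
controls the fixed point $\mathbf{\bar{x}}_{s}$ and its derivative. The
resolvent integral for $\log\mathbf{M}_{s}$ controls the derivative of
$\mathbf{h}_{s}$.

Finally, $\rho_{A}^{1/2}\rho_{B}^{1/2}$ is injective with dense range, so its
polar factor $\hat{W}$ is unitary. It acts on the quadratures by a composition
of the above affine maps and their inverses, and is therefore
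Gaussian.~$\blacksquare$

\begin{lemma}
\label{stepLEM}Let $|s-s'|\leq\delta$, with $\delta$ small. Take any
decompositions in Lemma~\ref{pathLEM} with the $\beta_{k}$ in increasing
order. Let $\tau=\vartheta e^{-4\beta_{\ast}}/4$, where $\log(1/\vartheta)$ is
bounded by a fixed polynomial. Then one can construct a windowed circuit
$\mathcal{T}$ from $\Pi_{p_{s}}$ to $\Pi_{p_{s'}}$ such that, up to a global
phase,
\begin{equation}
\big\Vert(\mathcal{T}-\hat{V}_{s'}^{\dagger}\hat{V}_{s})\,
\one\{p_{s}\geq\vartheta\}\big\Vert=O(\delta^{3/2})~.\label{step}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}~The unitary $\hat{V}_{s'}^{\dagger}\hat{V}_{s}$ has
displacement $O(\delta)$ and symplectic matrix
$\mathbf{Z}=\mathbf{S}_{s'}^{-1}\mathbf{S}_{s}$. Lemma~\ref{pathLEM} gives
$\mathbf{Z}^{T}\boldsymbol{\beta}_{s'}\mathbf{Z}
=\boldsymbol{\beta}_{s}+O(\delta)$. Ordered symplectic eigenvalues are
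monotone in the matrix \cite{BJ}, so
$\boldsymbol{\beta}_{s'}=\boldsymbol{\beta}_{s}+O(\delta)$. Since $\mathbf{Z}$
is symplectic, it follows that
$[\mathbf{\Omega}\boldsymbol{\beta}_{s},\mathbf{Z}]=O(\delta)$. If we write
$\mathbf{Z}$ as $\hat{a}\mapsto u\hat{a}+v\hat{a}^{\dagger}$, this reads
\begin{equation}
(\beta_{k}-\beta_{l})u_{kl}=O(\delta)~,\quad
(\beta_{k}+\beta_{l})v_{kl}=O(\delta)~.
\end{equation}
Divide the $\beta_{k}$ into clusters by cutting at every gap larger than
$\sqrt{\delta}$. Then $v=O(\delta)$, and the entries of $u$ between different
clusters are $O(\sqrt{\delta})$. Taking polar factors of the diagonal blocks
of $u$, we get $\mathbf{Z}=\mathbf{OZ}_{1}$. Here $\mathbf{O}$ is an
interferometer acting within the clusters, and
$\mathbf{Z}_{1}=I+O(\sqrt{\delta})$.

Block elimination writes $\mathbf{Z}_{1}$ as a product of two shears and a
linear change of the position coordinates, all close to the identity. A shear
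is a product of commuting two-mode gates, and the linear change is factored by
ordinary elimination. Together with the displacement, this gives $\poly(n)$
gates within $O(\sqrt{\delta})$ of the identity. Follow them by a
decomposition of $\mathbf{O}$ into two-mode interferometers within the
clusters \cite{Reck}. Insert $\Pi_{p_{s}}$ before and after every gate. Then
change $p_{s}$ into $p_{s'}$ one mode at a time, using identity gates. This
defines $\mathcal{T}$.

Let $\psi$ be a unit vector supported on $\{p_{s}\geq\vartheta\}$, and evolve
it without the windows. Up to a phase, each partial product of the first group
of gates is $e^{i\hat{Q}}$, where $\hat{Q}$ is a quadratic polynomial with
coefficients $O(\sqrt{\delta})$. Since $\psi$ has polynomially many photons,
\begin{equation}
e^{i\hat{Q}}\psi=(I+i\hat{Q}-\tfrac{1}{2}\hat{Q}^{2})\psi+O(\delta^{3/2})~.
\end{equation}
The main term involves at most four creation operators, so it is supported on
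$\{p_{s}\geq4\tau\}$. The gates of $\mathbf{O}$ conserve the photon number of
each cluster, whose width is at most $n\sqrt{\delta}$. These gates and the
final changes of distribution therefore alter $\log p$ by $O(\sqrt{\delta})$
in total. The main term thus lies in every window. Each of the $\poly(n)$
windows contributes an error $O(\delta^{3/2})$, which proves
Eq.~(\ref{step}).~$\blacksquare$

\subsection{The algorithm}

\begin{theorem}
\label{algTHEO}Gaussian discrimination, with the photon bound, $N$ and
$1/\varepsilon$ given in unary, reduces to trace estimation.
\end{theorem}

\noindent\textbf{Proof.}~By Eq.~(\ref{Hel}), it suffices to compute
$\Tr(\rho_{A}-\rho_{B})_{+}$ within an absolute constant times $\varepsilon$.
We assume $\varepsilon\leq1/4$.

\emph{Counting eigenvalues.} For $1-\varepsilon\leq y\leq1+2\varepsilon$, let
$n_{y}(t):=\Np(\rho_{A}/y-\rho_{B}-t)$. This function is nonincreasing and
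vanishes for $t\geq2$. Its integral over $t>0$ is
$\Tr(\rho_{A}/y-\rho_{B})_{+}$, which is within $2\varepsilon$ of the desired
value. The range $t<t_{0}$ contributes at most
$\Tr\min(2\rho_{A},t_{0})\leq\sqrt{2t_{0}}\,\Tr\rho_{A}^{1/2}$. This is below
$\varepsilon$ for some $t_{0}=2^{-\poly(m)}$. Therefore, on the grid
$t_{i}=t_{0}(1+\varepsilon)^{i}\leq2$,
\begin{equation}
\Big|\sum_{i}\varepsilon t_{i}\,n_{y}(t_{i})
-\Tr(\rho_{A}-\rho_{B})_{+}\Big|\leq5\varepsilon~.\label{grid}
\end{equation}
Let $\Lambda=\poly(m)$ be the number of grid points.

Fix a grid point $t$, and put $A:=\rho_{A}/t$, $B:=\rho_{B}/t$ and
$K:=A^{1/2}B^{1/2}$. Consider the Birman--Schwinger operator
\begin{equation}
Y:=A-K(I+B)^{-1}K^{\dagger}=A^{1/2}(I+B)^{-1}A^{1/2}~.\label{Y}
\end{equation}
It has the same nonzero spectrum as $(I+B)^{-1/2}A(I+B)^{-1/2}$. Congruence
then gives $\Np(Y-y)=n_{y}(t)$. We approximate $Y$ by windowed circuits,
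allowing errors of small norm and errors of small rank.

\emph{Following the path.} Choose a small $\delta$, with $1/\delta$ an
integer, and then a small $\lambda$. Apply Lemma~\ref{stepLEM} with
$\vartheta=\lambda t$ to the points $s=1,1-\delta,\ldots,0$. Its error bound
is uniform in $\lambda\geq2^{-m}$. Let $\mathcal{T}_{A}$ be the product of the
resulting circuits, and define the contraction
$L_{A}:=\hat{V}_{0}\mathcal{T}_{A}\hat{V}_{1}^{\dagger}$.

Let $\mathcal{S}$ be the intersection of the spectral subspaces
$\{B\leq\Lambda\}$ and $\{|K|\leq\Lambda\}$. Both $B$ and $|K|$ have trace at
most $1/t$, so $\mathcal{S}$ has codimension at most $2/(\Lambda t)$. For
every $s$ we can factor
\begin{equation}
K=(A^{1/2}B^{s/2})\,B^{(1-s)/2}~.
\end{equation}
The first factor times its adjoint is $(\omega_{s}/t)^{1+s}$. Since
$F_{s}\leq1$, this operator is at most $\lambda$ on the eigenvectors with
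$p_{s}<\lambda t$. Hence every unit vector $\psi\in\mathcal{S}$ satisfies
\begin{equation}
\big\Vert\one\{p_{s}<\lambda t\}\hat{V}_{s}^{\dagger}K\psi\big\Vert
\leq\sqrt{\lambda\Lambda}\qquad(0\leq s\leq1)~.\label{dom}
\end{equation}
In other words, the single vector $K\psi$ almost lies in all the windows along
the path. Also $\Vert K\psi\Vert\leq\Lambda$. Telescoping with
Eqs.~(\ref{step}) and~(\ref{dom}) gives
\begin{equation}
\Vert(L_{A}-I)K\psi\Vert\leq\zeta:=
\frac{\Lambda\,O(\delta^{3/2})+2\sqrt{\lambda\Lambda}}{\delta}~.\label{zeta}
\end{equation}
By choosing $\delta$ and then $\lambda$, we can make $\zeta$ smaller than any
given inverse polynomial.

Repeat the construction with $\rho_{A}$ and $\rho_{B}$ exchanged, marking its
data by primes. Since $\omega_{1}'=\hat{W}^{\dagger}\omega_{1}\hat{W}$, we may
choose $p_{1}'=p_{1}$ and $\hat{V}_{1}'=\hat{W}^{\dagger}\hat{V}_{1}$. We
obtain $\mathcal{T}_{B}$ and $L_{B}$, which satisfy Eq.~(\ref{zeta}) with
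$K^{\dagger}$ in place of $K$. The two paths meet in a diagonal operator,
because
\begin{equation}
K=\hat{V}_{1}\,(F_{1}p_{1}/t)\,\hat{V}_{1}'^{\dagger}~.
\end{equation}
Let $K_{\Lambda}$ be the same product with the middle factor replaced by
$\min(F_{1}p_{1}/t,\Lambda)$. Put
$\tilde{K}:=L_{A}K_{\Lambda}L_{B}^{\dagger}$. Then
\begin{align}
\tilde{K}-K={}&L_{A}(K_{\Lambda}-K)L_{B}^{\dagger}
+(L_{A}-I)KL_{B}^{\dagger}\notag\\
&+K(L_{B}^{\dagger}-I)
\end{align}
is the sum of an operator of norm at most $2\zeta$ and one of rank at most
$5/(\Lambda t)$. Moreover $\Vert\tilde{K}\Vert\leq\Lambda$.

\emph{Estimating the counts.} Work in the eigenbasis of $\rho_{A}$ defined by
$\hat{V}_{0}$, and set
\begin{equation}
Y':=\min(A,\Lambda)\,\Pi_{p_{0}}-\tilde{K}(I+B)^{-1}\tilde{K}^{\dagger}~.
\end{equation}
The undetermined global phases cancel here. The first term is $\Lambda$ times
a windowed circuit. The second is $\Lambda^{2}$ times a windowed circuit, made
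of $\mathcal{T}_{A}$, $\mathcal{T}_{B}$, their adjoints and three diagonal
factors. For small $\zeta$ and $\lambda$, the difference $Y'-Y$ is the sum of
a Hermitian operator of norm at most $\varepsilon$ and one of rank at most
$11/(\Lambda t)$.

Let $f$ equal $0$ below $1$, equal $1$ above $1+\varepsilon$, and be linear in
between. The min-max principle gives
\begin{equation}
n_{1+2\varepsilon}(t)-\frac{11}{\Lambda t}\leq\Tr f(Y')
\leq n_{1-\varepsilon}(t)+\frac{11}{\Lambda t}~.\label{sandwich}
\end{equation}
Now $t/\tau=4e^{4\beta_{\ast}}/\lambda$ is polynomially bounded. Hence
Lemma~\ref{windowLEM} provides $t\,\Tr f(Y')$ within $1/\Lambda$. Multiply
these estimates by $\varepsilon$ and sum over the $\Lambda$ grid points. By
Eqs.~(\ref{grid}) and~(\ref{sandwich}), the result is within $17\varepsilon$
of $\Tr(\rho_{A}-\rho_{B})_{+}$.~$\blacksquare$

Theorems~\ref{hardTHEO} and~\ref{algTHEO} together give the classification.

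\begin{corollary}
For Gaussian states with polynomially bounded mean photon number, and for
polynomially many copies, estimating $P^{(N)}$ to inverse-polynomial additive
accuracy is DQC1-complete. The same holds for any fixed $N$, and for thermal
pairs. In particular, the problem has a polynomial-time quantum algorithm. It
has a randomized polynomial-time classical algorithm if and only if trace
estimation has one.
\end{corollary}

\subsection{Easy and hard pairs: a comparison}

Suppose that two Gaussian states have the same $(\mathbf{\bar{x}},\mathbf{S})$
and arbitrary spectra. Their $N$ copies commute, with product eigenvalue
distributions $p_{A}$ and $p_{B}$. Then $2P^{(N)}$ is the mean of
$\min(1,p_{B}/p_{A})$ under $p_{A}$, and classical sampling estimates it. The
same method works for any two classical Gaussian distributions.

Thermal pairs are the opposite case. Their spectra coincide, so an upper bound
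which depends only on the spectra, such as the Minkowski or Young bound of
Ref.~\cite{PL}, cannot fall below $1/2$. Yet every instance of Gaussian
discrimination reduces to such pairs.

The pairs built in Lemma~\ref{PhiLEM} have $P^{(N)}$ close to $1/2$, but this
is inessential. Append $\sigma(1)\otimes\sigma(\nu)$ to $\rho_{A}$ and
$\sigma(\nu)\otimes\sigma(1)$ to $\rho_{B}$. The states remain related by an
interferometer. Any photon in the new modes reveals the hypothesis, so
$P^{(N)}$ is multiplied by the known factor $[2/(\nu+1)]^{N}$.

\section{Conclusion\label{concSEC}}

At polynomial energy and inverse-polynomial additive accuracy, the minimal
error probability for Gaussian states is exactly as hard to compute as the
normalized trace of a quantum circuit. Unless the latter is classically easy,
no classical hierarchy of bounds can enclose $P^{(N)}$ within $\varepsilon$ at
a cost polynomial in the input size and in $1/\varepsilon$. Under the same
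assumption, neither $P^{(N)}$ nor the trace distance has a fully polynomial
classical approximation scheme. One clean qubit, on the other hand, suffices
for the additive problem.

Our results do not classify constant accuracy, exponentially large energies,
or the relative estimation of exponentially small error probabilities. The
hard instances also use interferometers with many couplings. It would be
interesting to know whether the hardness survives for shallow optical
networks.

\appendix

\section{Basic facts on one clean qubit}

We record a standard consequence of known circuit constructions; see also
Refs.~\cite{CM,CSS}. Call a contraction on $q=\poly(m)$ qubits
\emph{elementary} in two cases. Either it is given explicitly and acts on
logarithmically many qubits, or it is diagonal and its entries can be
computed, to inverse-polynomial accuracy, in logarithmic space from the basis
label and a precomputed table.

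\begin{lemma}
\label{stdLEM}Let $Y$ be a Hermitian linear combination of products of
elementary contractions, with polynomially bounded coefficients and numbers of
terms and factors. Let $Q$ be an elementary projector. Let $f$ be real,
bounded by one and efficiently computable, with a polynomial Lipschitz
constant. Then estimating $2^{-q}\,\Tr[Qf(Y)]$ reduces to trace estimation.
\end{lemma}

\noindent\textbf{Proof.}~Up to any inverse-polynomial error, an elementary
contraction is a block $\langle0|U|0\rangle$ of a polynomial-size circuit with
logarithmically many ancillas. In the first case, use a unitary dilation. In
the second, compute the entry reversibly in logarithmic space \cite{LMT},
rotate one ancilla, and uncompute.

A product can reuse these ancillas. After each factor, increment a counter if
they are nonzero, and retain the block where the counter is zero \cite{LW}.
Linear combinations and bounded polynomials of polynomial degree need only
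logarithmically many further ancillas \cite{GSLW}. Jackson's theorem supplies
such a polynomial approximation to $f$. We thus obtain a circuit $U$ with a
logarithmic number $a$ of ancillas, whose block approximates $Qf(Y)/4$.
Finally,
\begin{equation}
2\,\Tr\langle0|U|0\rangle=\Tr U-\Tr[(I-2|0\rangle\langle0|)U]~.
\end{equation}
Two trace estimations give the right side, at a polynomial loss $2^{a}$ in
accuracy.~$\blacksquare$

\end{document}
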